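# Consistency of Semi-Exact Control Functionals From a Projection Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias-correction theorem of South, Karvonen, Nemeth, Girolami and Oates for semi-exact control functionals is revisited. A short, self-contained proof is given that the integration error is $O_P(n^{-1/2})$, even when the Markov chain has the wrong invariant distribution. The proof consists of a projection inequality and one geometric series. It uses no optimisation over weights, no block matrix inversion and no limit theorem for Markov chains, and it needs a weaker growth condition than the original. The same two ingredients also improve the rate to $o_P(n^{-1/2})$ and allow an assumption on the sample path to be exchanged for a growth condition.

## 1 Introduction

The quantity to be computed is the integral

$$I(f)=\int f(x)\,p(x)\,\mathrm dx ,$$

where $p$ is a positive, continuously differentiable probability density on $\mathbb R^d$ whose normalising constant is unknown. Given Markov chain output $(x^{(i)})_{i=1}^n$, Stein's method allows $f$ to be approximated by a function of known integral, built from polynomials (Assaraf and Caffarel, 1999; Mira et al., 2013) or from a reproducing kernel (Oates et al., 2017). South et al. (2020) combined the two constructions, following Sard (1949), to obtain the *semi-exact control functional* $I_{\mathrm{SECF}}$. Their main theorem says that this estimator converges at rate $n^{-1/2}$ when the chain is invariant for some density $q$, which need not be $p$.

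Their proof first identifies the cubature weights with the solution of a constrained quadratic programme, using Karvonen et al. (2018). Block matrix inversion then removes the parametric component, and the resulting programme is compared with a further one over non-negative weights. The rate for this last programme is imported from Theorem 1 of Hodgkinson et al. (2020).

Other routes to the probabilistic step are known. Liu and Lee (2017) used importance weights as a benchmark for optimal weights, for independent samples. Li et al. (2024, Theorem 1) relaxed the moment conditions of Hodgkinson et al. by means of a central limit theorem in a reproducing kernel Hilbert space. The work closest to ours is that of Chen et al. (2019) and Riabiz et al. (2022, Theorems 2 and 3), who bound a double sum of kernel evaluations one lag at a time, under moment assumptions not made in the theorem considered here.

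In this paper the whole theorem is proved directly. Reading the estimator as an orthogonal projection gives an error bound that holds for an arbitrary test vector. We take this vector to be the unnormalised importance weights and control it with one second-moment calculation. The choice of weights is due to Liu and Lee, and the lag-by-lag calculation follows Chen et al. and Riabiz et al. Their additional moment assumptions are avoided by the classical passage from $V$ to $V^{1/2}$ (compare Meyn and Tweedie, 2012, Theorem 16.1.5). None of these results is invoked in the proofs.

Section 2 fixes the setting. Section 3 states the error bound, the theorem and two refinements, and Section 4 closes with a discussion. Appendices A–C contain the complete proof of the theorem, and Appendix D treats the refinements.

## 2 Methods

This section recalls the construction of South et al. (2020) in the form in which it will be used.

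### 2.1 Stein Operators

For twice continuously differentiable $\phi$, let

$$\mathcal L\phi=\Delta\phi+\nabla\phi\cdot\nabla\log p=p^{-1}\,\nabla\cdot(p\nabla\phi).$$

Fix such functions $\phi_1,\dots,\phi_{m-1}$ and put $\mathcal F=\operatorname{span}\{1,\mathcal L\phi_1,\dots,\mathcal L\phi_{m-1}\}$. Fix also a kernel $k$ that is twice continuously differentiable in each argument, mixed derivatives included, and put $k_0(x,y)=\mathcal L_x\mathcal L_yk(x,y)$. As in South et al., $k_0$ is taken to be positive-definite, so that its matrix at distinct points is invertible. Its reproducing kernel Hilbert space is denoted $\mathcal H$, and

$$|f|_{k_0,\mathcal F}=\inf\{\|g\|_{\mathcal H}: f=h+g,\ h\in\mathcal F,\ g\in\mathcal H\},\qquad \inf\emptyset=\infty .$$

The tail conditions of South et al. are assumed throughout. That is, for some $\delta>d-1$, finite constants $C$ and $C(y)$, and all $j$, $y$ and $\|x\|\ge1$,

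$$\|\nabla\phi_j(x)\|\le\frac{C}{\|x\|^{\delta}p(x)},\qquad \max\big\{\|\nabla_x\nabla_y^\top k(x,y)\|_{\mathrm{OP}},\ \|\nabla_x\Delta_yk(x,y)\|\big\}\le\frac{C(y)}{\|x\|^{\delta}p(x)} .\tag{1}$$

These conditions do not make $\mathcal L\phi_j$ absolutely integrable. We therefore read $I$ as the limit of integrals over centred balls, as South et al. do in proving their Lemma 1. This agrees with the Lebesgue integral whenever the latter exists.

**Lemma 1.** *If $\int k_0(x,x)^{1/2}p(x)\,\mathrm dx<\infty$, then $I(\mathcal L\phi_j)=0$ for every $j$, and $I(g)=0$ for every $g\in\mathcal H$.*

This standard fact is proved in Appendix A.

### 2.2 The Estimator as a Projection

Given points $x^{(1)},\dots,x^{(n)}$, define

$$[K_0]_{i,j}=k_0(x^{(i)},x^{(j)}),\qquad [\Psi]_{i,j}=\mathcal L\phi_j(x^{(i)}),\qquad P=[\,\mathbf 1\ \ \Psi\,].$$

A bold symbol such as $\boldsymbol f$ denotes the vector of values of the corresponding function at these points. Suppose the points are distinct and *$\mathcal F$-unisolvent*, meaning that $P$ has rank $m$. The estimator is $I_{\mathrm{SECF}}(f)=I(f_n)$, where

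$$f_n=b_1+\sum_{j=1}^{m-1}b_{j+1}\mathcal L\phi_j+\sum_{i=1}^na_i\,k_0(\cdot,x^{(i)}),\qquad K_0a+Pb=\boldsymbol f,\qquad P^\top a=0 .\tag{2}$$

In the setting of Lemma 1 we have $I_{\mathrm{SECF}}(f)=b_1$.

Equip $\mathbb R^n$ with the inner product $\langle u,v\rangle_n=u^\top K_0^{-1}v$ and its norm $\|\cdot\|_n$. Eliminating $a$ from (2) leaves $P^\top K_0^{-1}(\boldsymbol f-Pb)=0$. Hence **$Pb$ is the orthogonal projection of $\boldsymbol f$ onto the range of $P$**, as in generalised least squares. In particular, (2) has exactly one solution.

Let $\Pi$ be the orthogonal projection onto the range of $\Psi$ in the same inner product, and set

$$D_n=\|\mathbf 1-\Pi\mathbf 1\|_n,\qquad \theta_n=\|\Pi\mathbf 1\|_n/\|\mathbf 1\|_n .$$

Unisolvency gives $D_n>0$ and $\theta_n<1$.

## 3 Theoretical Properties

We begin with a deterministic bound and then apply it to Markov chain output.

### 3.1 Finite Sample Error

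**Proposition 1.** *Let the hypothesis of Lemma 1 hold and let the points be distinct and $\mathcal F$-unisolvent. Then, for every $f$ with $|f|_{k_0,\mathcal F}<\infty$ and every $v\in\mathbb R^n$ with $\mathbf 1^\top v>0$,*

$$|I_{\mathrm{SECF}}(f)-I(f)|\le\frac{|f|_{k_0,\mathcal F}}{D_n}\qquad\text{and}\qquad\frac1{D_n}\le\frac{1}{(1-\theta_n^2)^{1/2}}\cdot\frac{(v^\top K_0v)^{1/2}}{\mathbf 1^\top v}.\tag{3}$$

Appendix B contains the proof. The first inequality is equivalent to the error bound of South et al. (2020, Proposition 1), obtained here without reference to cubature weights. In the second, $v$ need not be optimal, normalised or exact on $\mathcal F$.

### 3.2 Consistency of the Estimator

Let $(x^{(i)})_{i\ge1}$ be a Markov chain with transition kernel $Q$, invariant density $q$ and any initial distribution. Let $\nu_{t,x}$ be the signed measure $Q^t(x,\mathrm dy)-q(y)\,\mathrm dy$. For $V:\mathbb R^d\to[1,\infty)$, we use *$V$-uniform ergodicity* in its standard form (Meyn and Tweedie, 2012, Theorem 16.0.1): there are $M<\infty$ and $\gamma\in(0,1)$ such that

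$$\int V\,\mathrm d|\nu_{t,x}|\le M\gamma^tV(x)\qquad\text{for all }x\in\mathbb R^d,\ t=0,1,2,\dots\tag{4}$$

**Theorem 1.** *Let $|f|_{k_0,\mathcal F}<\infty$. Let the chain be $q$-invariant and $V$-uniformly ergodic, with $\rho=p/q>0$ on $\mathbb R^d$, and suppose that*

- *A1. $\sup_x V(x)^{-1}\rho(x)^2k_0(x,x)<\infty$;*
- *A2. almost surely, the points are distinct and, for all large $n$, $\mathcal F$-unisolvent;*
- *A3. $\limsup_{n\to\infty}\theta_n<1$ almost surely.*

*Then $|I_{\mathrm{SECF}}(f)-I(f)|=O_P(n^{-1/2})$.*

Appendix C contains the proof. The estimator may be given any value before unisolvency is reached, since that event has vanishing probability.

Theorem 1 contains Theorem 1 of South et al. (2020). Their first assumption is that $V(x)^{-r}\rho(x)^4k_0(x,x)^2$ is bounded for some $0<r<1$. This implies A1 because $V\ge1$; indeed A1 is the same condition with $r=2$. The other hypotheses are unchanged. Their statement prints the rate as $O_P(n^{1/2})$, but their proof shows that $O_P(n^{-1/2})$ is intended.

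### 3.3 Two Refinements

The following statements are not needed for Theorem 1, but they follow quickly from its proof.

**Corollary 1.** *(i) Under the hypotheses of Theorem 1, $|I_{\mathrm{SECF}}(f)-I(f)|=o_P(n^{-1/2})$.*

*(ii) Theorem 1 and part (i) remain true if A3 is replaced by*

- *A3′. $\sup_xV(x)^{-1}\rho(x)^2(\mathcal L\phi_j)(x)^2<\infty$ for $j=1,\dots,m-1$.*

Appendix D contains the proof. Unlike A3, condition A3′ can be checked without knowledge of $K_0^{-1}$ along the sample path. Rates faster than $n^{-1/2}$ are known for related estimators under other assumptions; see Oates et al. (2017, 2019), Liu and Lee (2017) and Li et al. (2024, Theorem 2).

## 4 Discussion

The bias-correction property comes down to the growth of one number, the distance $D_n$ from the constant vector to the span of the parametric control variates. The error is at most $|f|_{k_0,\mathcal F}/D_n$, and testing against $p/q$ shows that $D_n$ grows at least as fast as $n^{1/2}$ in probability. Beyond elementary Hilbert space facts, the argument uses only the divergence theorem and Markov's inequality.

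The Stein operator enters only through the zero-mean property in Lemma 1, so other operators with that property can be treated in the same way. Integrands with $|f|_{k_0,\mathcal F}=\infty$ are not covered, either here or in the original theorem.

## Supplementary Material

### A Proof of Lemma 1

*Proof.* If $\phi$ is twice continuously differentiable and $p\|\nabla\phi\|=O(\|x\|^{-\delta})$, the divergence theorem gives

$$\Big|\int_{\|x\|\le R}(\mathcal L\phi)\,p\,\mathrm dx\Big|\le\oint_{\|x\|=R}p\,\|\nabla\phi\|\,\mathrm d\sigma=O(R^{d-1-\delta})\to0 .$$

By (1), this applies to each $\phi_j$. It also applies to $\phi=\mathcal L_yk(\cdot,y)$, whose gradient is $\nabla_x\Delta_yk+[\nabla_x\nabla_y^\top k]\nabla\log p(y)$. Thus $I(\mathcal L\phi_j)=0$ and $I(k_0(\cdot,y))=0$.

Since $|g(x)|\le\|g\|_{\mathcal H}\,k_0(x,x)^{1/2}$, the hypothesis makes $I$ a bounded linear functional on $\mathcal H$. It vanishes on the dense span of the functions $k_0(\cdot,y)$, and therefore on $\mathcal H$. ∎

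### B Proof of Proposition 1

*Proof.* Let $g\in\mathcal H$ and put $s=\sum_i[K_0^{-1}\boldsymbol g]_i\,k_0(\cdot,x^{(i)})$. The reproducing property gives $\|\boldsymbol g\|_n^2=\|s\|_{\mathcal H}^2=\langle s,g\rangle_{\mathcal H}$, so by Cauchy–Schwarz

$$\|\boldsymbol g\|_n\le\|g\|_{\mathcal H}.\tag{5}$$

Now take any decomposition $f=\beta_1+\sum_j\beta_{j+1}\mathcal L\phi_j+g$ with $g\in\mathcal H$. Then $\boldsymbol f=P\beta+\boldsymbol g$, and $I(f)=\beta_1$ by Lemma 1. By Section 2.2, $P(b-\beta)$ is the orthogonal projection of $\boldsymbol g$ onto the range of $P$. The projection $\mathrm{Id}-\Pi$ annihilates every column of $P$ except the first. Since orthogonal projections do not increase norms,

$$|b_1-\beta_1|\,D_n=\|(\mathrm{Id}-\Pi)P(b-\beta)\|_n\le\|\boldsymbol g\|_n\le\|g\|_{\mathcal H}.$$

Taking the infimum over decompositions proves the first inequality in (3).

For the second, Cauchy–Schwarz gives, for all $u,v\in\mathbb R^n$,

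$$u^\top v=\langle u,K_0v\rangle_n\le\|u\|_n\,(v^\top K_0v)^{1/2}.\tag{6}$$

Take $u=\mathbf 1$ and use Pythagoras' identity $D_n^2=(1-\theta_n^2)\|\mathbf 1\|_n^2$. ∎

### C Proof of Theorem 1

The case $t=0$ of (4) gives $\int Vq\le MV(x)$ for every $x$. Using (4) once more, we have

$$\int Vq<\infty\qquad\text{and}\qquad\mathbb E[V(x^{(i)})\mid x^{(1)}]\le2MV(x^{(1)})\quad\text{for all }i.\tag{7}$$

The only probabilistic estimate required is the following.

**Lemma 2.** *Let (4) hold. Let $\kappa$ be a measurable, symmetric, positive semi-definite kernel such that, for some $B<\infty$ and all $x$,*

$$\kappa(x,x)\le BV(x)\qquad\text{and}\qquad\int\kappa(x,y)q(y)\,\mathrm dy=0 .$$

*Then $T_n=\sum_{i,j=1}^n\kappa(x^{(i)},x^{(j)})=O_P(n)$.*

*Proof.* We have $|\kappa(x,y)|\le BV(x)^{1/2}V(y)^{1/2}$, so the integrals and conditional expectations below exist by (7). The measure $|\nu_{t,x}|$ has mass at most $2$. Hence the zero-mean property, Cauchy–Schwarz and (4) give, for $t\ge0$,

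$$\int\kappa(x,y)\,Q^t(x,\mathrm dy)=\int\kappa(x,\cdot)\,\mathrm d\nu_{t,x}\le BV(x)^{1/2}\Big(2\int V\,\mathrm d|\nu_{t,x}|\Big)^{1/2}\le B(2M)^{1/2}\gamma^{t/2}V(x).$$

By the Markov property, the symmetry of $\kappa$ and (7),

$$\mathbb E[T_n\mid x^{(1)}]\le B(2M)^{3/2}V(x^{(1)})\sum_{i,j=1}^n\gamma^{|i-j|/2}\le\frac{2B(2M)^{3/2}}{1-\gamma^{1/2}}\;n\,V(x^{(1)}).$$

The non-negative variables $T_n/\{nV(x^{(1)})\}$ therefore have bounded means. The claim follows from Markov's inequality, since $V(x^{(1)})$ is finite. ∎

*Proof of Theorem 1.* Because $k_0(x,x)>0$, A1 makes $\rho$ finite, so $p=\rho q$. By A1 and (7), $\int k_0(x,x)^{1/2}p(x)\,\mathrm dx$ is at most a constant times $\int V^{1/2}q<\infty$. Thus Lemma 1 applies, and by A2 so does Proposition 1. We take $v=\boldsymbol\rho$ in (3).

For the numerator, let $\kappa(x,y)=\rho(x)k_0(x,y)\rho(y)$. This kernel satisfies the first hypothesis of Lemma 2 by A1 and the second by Lemma 1. Hence

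$$\boldsymbol\rho^\top K_0\boldsymbol\rho=O_P(n).\tag{8}$$

For the denominator, let $\tau=\min(\rho,1)$ and $\bar\tau=\int\tau q>0$. Lemma 2 with $\kappa(x,y)=(\tau(x)-\bar\tau)(\tau(y)-\bar\tau)$ and $B=1$ shows that $(\mathbf 1^\top\boldsymbol\tau-n\bar\tau)^2=O_P(n)$. Since $\rho\ge\tau$, it follows that

$$1/(\mathbf 1^\top\boldsymbol\rho)=O_P(n^{-1}).\tag{9}$$

Finally, $(1-\theta_n^2)^{-1/2}$ is almost surely bounded by A3, and so is $O_P(1)$. The second inequality in (3) now gives

$$1/D_n=O_P(n^{-1/2}),\tag{10}$$

and the first inequality in (3) completes the proof. ∎

### D Proof of Corollary 1

*Proof of (i).* Write $I_n=I_{\mathrm{SECF}}(f)$, fix a decomposition of $f$ as in Appendix B, and let $s_n=\sum_ia_ik_0(\cdot,x^{(i)})$ be the kernel part of $f_n$. The spaces

$$U_n=\Big\{\sum_{i=1}^nu_i\,k_0(\cdot,x^{(i)}):P^\top u=0\Big\}\subset\mathcal H$$

increase with $n$. We have $s_n\in U_n$, and $u^\top(\boldsymbol g-K_0a)=u^\top P(b-\beta)=0$ whenever $P^\top u=0$. Thus $s_n$ is the orthogonal projection of $g$ onto $U_n$ in $\mathcal H$. Projections onto increasing subspaces converge, so $\epsilon_n=\sup_{N\ge n}\|s_N-s_n\|_{\mathcal H}\to0$ almost surely.

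For $N\ge n$, the function $f_N-f_n$ vanishes at the first $n$ points, so its $n$-point estimate is zero. Its integral is $I_N-I_n$ and its semi-norm is at most $\epsilon_n$. Proposition 1 therefore gives $|I_N-I_n|\le\epsilon_n/D_n$. By Theorem 1, $I_N\to I(f)$ almost surely along a subsequence. Hence $|I(f)-I_n|\le\epsilon_n/D_n$ almost surely, and this is $o_P(n^{-1/2})$ by (10). ∎

*Proof of (ii).* Assumption A3 was used only to pass from (8) and (9) to (10), so it suffices to prove (10) under A3′. Let $n_0$ be the first index at which the points are unisolvent, and let $P_{n_0}$ be the corresponding matrix. For $n\ge n_0$, write

$$\mathbf 1-\Pi\mathbf 1=\mathbf 1+\Psi\lambda=P\eta,\qquad\eta=(1,\lambda^\top)^\top .$$

The function $\sum_i[K_0^{-1}P\eta]_i\,k_0(\cdot,x^{(i)})$ has $\mathcal H$-norm $D_n$ and takes the values $P\eta$ at the $n$ points. Applying (5) to it at the first $n_0$ points gives $\|P_{n_0}\eta\|_{n_0}\le D_n$. As $P_{n_0}$ is injective, $\|\lambda\|\le LD_n$ for an almost surely finite $L$ that does not depend on $n$. By (6),

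$$\mathbf 1^\top\boldsymbol\rho=(P\eta)^\top\boldsymbol\rho-\lambda^\top\Psi^\top\boldsymbol\rho\le D_n\big\{(\boldsymbol\rho^\top K_0\boldsymbol\rho)^{1/2}+L\,\|\Psi^\top\boldsymbol\rho\|\big\}.$$

By A3′, (7) and Lemma 1, the kernel $\kappa(x,y)=\rho(x)\rho(y)\sum_j(\mathcal L\phi_j)(x)(\mathcal L\phi_j)(y)$ satisfies the hypotheses of Lemma 2. Hence $\|\Psi^\top\boldsymbol\rho\|^2=O_P(n)$, which together with (8) and (9) proves (10). ∎
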